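\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\CP}{\mathcal{C}([0,1];\mathcal{P}^2)}
\newcommand{\ini}{\mathrm{ini}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Global Convergence of Gradient Flow for Multi-Layer ResNets with Smoothed Homogeneous Activation Functions, without a Convergence Hypothesis}
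\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean-field regime, the training of a deep ResNet is a transport equation for the distribution of the weights in each layer. Ding, Chen, Li and Wright proved that, for homogeneous activation functions, this flow reaches zero loss provided that it converges, that its initial support has a separation property, and that its limit satisfies Sard-type conditions. We remove these three hypotheses for smoothed homogeneous activation functions. This class contains the ReLU smoothed at any scale and normalized erf and sine units, alone or added to an arbitrary block of quadratic growth. For every compactly supported data distribution and every initialization with a bounded density, the loss tends to zero unless the second moments of the weights tend to infinity. An example shows that this exception is needed. We obtain an explicit rate for general data. For finite data we obtain an exponential rate and convergence of the weights. The proof rests on a Liouville theorem: in each layer, training preserves a fixed weighted volume in parameter space. The same mechanism applies directly to finite ResNets whose size is polynomial in the training time, with an exponentially small failure probability.
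\end{abstract}

\noindent\textbf{Keywords:} ResNet, Mean-Field, Gradient Flow, Conservation Law, Global Convergence.

\section{Introduction}

Fitting a neural network to data is a nonconvex problem, and yet gradient methods usually drive the loss of a large network to zero. For nonlinear ResNets trained without noise in the mean-field scaling, the available explanations either start from a small loss or take for granted that training converges.

In this paper we show that, for a class of activation functions that includes the ReLU smoothed at an arbitrarily small scale, training can fail only by sending the weights to infinity.

We use the model of Ding, Chen, Li and Wright~\cite{DCLW}. Inputs $x\in\R^d$ have law $\zeta$, the target is $y(x)$, and $g:\R^d\to\R$ is a fixed readout. A ResNet of depth $L$ and width $M$ with weights $\Theta=\{\theta_{l,m}\}$ computes
\begin{equation}\label{eq:net}
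z_0(x)=x,\qquad z_{l+1}(x)=z_l(x)+\frac1{ML}\sum_{m=1}^M f(z_l(x),\theta_{l,m}),\quad 0\le l<L.
\end{equation}
It is trained by
\begin{equation}\label{eq:GD}
\frac{\rd\Theta}{\rd s}=-ML\,\nabla\cE_\zeta(\Theta),\qquad \cE_\zeta(\Theta)=\tfrac12\,\EE_{x\sim\zeta}\big(g(z_L(x))-y(x)\big)^2 .
\end{equation}
In the mean-field limit the layer at depth $t\in[0,1]$ is a probability measure $\rho(\cdot,t)$, and
\begin{equation}\label{eq:OIE}
\partial_tZ=\int f(Z,\theta)\,\rho(\rd\theta,t),\quad Z(0;x)=x,\qquad E(\rho)=\tfrac12\,\EE_{x\sim\zeta}\big(g(Z(1;x))-y(x)\big)^2 .
\end{equation}
Training becomes
\begin{equation}\label{eq:GF}
\partial_s\rho=\nabla_\theta\cdot\Big(\rho\,\nabla_\theta\frac{\delta E}{\delta\rho}\Big),\qquad \rho|_{s=0}=\rho_\ini .
\end{equation}

The main result of~\cite{DCLW} is that $E(\rho(s))\to0$ for $2$-homogeneous or partially $1$-homogeneous $f$, so that large ResNets trained on large samples have small population risk. It has three hypotheses: $\rho(s)$ converges in $W_2$, uniformly in $t$; the initial support separates two spheres or two hyperplanes; and the first variation at the unknown limit satisfies Sard-type or escape-regularity conditions. We replace them by a bounded initial density and a condition on the single number
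\begin{equation}\label{eq:moment}
\cL(\rho)=\int_0^1 b(t)^2\rd t,\qquad b(t)=\int(1+|\theta|^2)\,\rho(\rd\theta,t).
\end{equation}
This number stays bounded whenever the first hypothesis holds. For smoothed homogeneous $f$ we prove the following.
\begin{itemize}
\item If $\liminf_{s\to\infty}\cL(\rho(s))<\infty$, then $E(\rho(s))\to0$. For finite data the decay is exponential, and convergence of $\rho(s)$ is a conclusion (Theorem~\ref{thm:main}).
\item For the ridge units of Section~\ref{sec:assumptions}, every trajectory satisfies
\[
E(\rho(s))\le \exp\Big(\frac Cs\int_0^s\cL(\rho(s'))\rd s'\Big)\Big(\frac{\log\log s}{\log s}\Big)^2,\qquad s\ge16,
\]
with $C$ independent of $\zeta$ (Theorem~\ref{thm:main}).
\item The moment cannot be dropped. There are problems with $\inf E=0$ on which $\cL\to\infty$ and the loss stays above $1/2$ (Proposition~\ref{prop:example}).
\item For the finite network~\eqref{eq:net}, with probability $1-2e^{-ML}$, either the moment exceeds a given bound or the loss falls below a given level by a time $S$ that does not depend on the number of data. Any width is allowed, provided that the network is deep enough and $ML\ge S^3$ (Theorem~\ref{thm:finite}).
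\end{itemize}
Theorem~\ref{thm:gen} turns these statements into bounds on the population risk.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:assumptions} lists the assumptions. The results then come in three parts.
\begin{itemize}
\item[--] Section~\ref{sec:flow} describes the gradient flow and relates it to the finite network.
\item[--] Section~\ref{sec:global} contains the Liouville theorem and the convergence results.
\item[--] Section~\ref{sec:gen} treats training on a random sample.
\end{itemize}

\section{Related Work and Perspectives}\label{sec:related}

Work on the training of large networks studies the loss landscape~\cite{Kawaguchi}, linearizes the network around its initialization~\cite{NTK,Du}, or passes to a mean-field limit~\cite{CB,MMN}. We follow the last approach, in which the weights move by an amount of order one.

Chizat and Bach~\cite{CB} showed that a convergent flow for a homogeneous two-layer network has a globally optimal limit. Near a nonoptimal limit there is a region from which neurons escape to infinity, and the support condition places some mass in it. The ResNet results of~\cite{Lu,DCLW0,DCLW} also assume convergence. So does the recent work of Petit, Poon and Peyr\'e~\cite{PPP}, which constructs escape regions for many more shallow models. These regions are built from the limit, so the method gives no information when there is none.

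Several results avoid the convergence hypothesis in other ways. Barboni, Peyr\'e and Vialard~\cite{BPV} prove exponential convergence for finite data and small initial loss, through a local Polyak--\L{}ojasiewicz (PL) inequality; see~\cite{BHFP} for transformers. Their inequality needs the inner weights to be spread out, and the small loss keeps them so. Isobe~\cite{Isobe} proves that a regularized flow converges to a critical point. Daudin and Delarue~\cite{DD} obtain local PL inequalities under an entropic penalty. The statement closest to ours is due to Zhang and Peyr\'e~\cite{ZP}. They use conservation laws in each layer to prove exponential convergence of \emph{linear} ResNets, assuming that the residual maps stay bounded. We know of no earlier theorem that derives zero loss from boundedness for the nonlinear flow~\eqref{eq:GF} with general data and with initial supports that may be arbitrarily small.

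The main new ingredient is a conservation law that keeps the inner weights spread out. The familiar conservation laws of training are functions of the weights~\cite{DHL,MGP}. Ours is an invariant measure, and it constrains the density of the weights. In noisy training, such control comes from diffusion~\cite{MMN}; see also~\cite{Tsipory} for a thermodynamic approach to global convergence. Here it comes from an elliptic equation satisfied by the activation function. Panigrahy, Sachdeva and Zhang~\cite{PSZ} earlier used eigenfunctions of the Laplacian and Earnshaw's theorem to exclude local minima in a two-layer teacher--student model. Our Liouville theorem can be read as a dynamical counterpart of their observation.

Some other ingredients are borrowed. That universality prevents the first variation from vanishing at positive loss is an idea of~\cite{Lu,DCLW0,DCLW}, which we make quantitative. The trapping of a trajectory by a local PL inequality is standard, as in~\cite{BPV}. Lemma~\ref{lem:small} is a form of the classical propagation of smallness for analytic functions~\cite{Vessella}. Proposition~\ref{prop:limit} is a finite-time estimate of the kind proved in~\cite{DCLW}, with the effective width $ML$ found by Chizat~\cite{Chizat}. For shallow networks, approximation over long times is studied in~\cite{GWB,GB} under assumptions on the mean-field trajectory. Theorem~\ref{thm:finite} makes no comparison with that trajectory.

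\section{Assumptions and Notation}\label{sec:assumptions}

We write $\jb{z}=(1+|z|^2)^{1/2}$, and $\cB_R$ for the closed ball of radius $R$ in $\R^d$. The space $\CP$ consists of the $W_2$-continuous paths of probability measures with finite second moment, with the metric $\sup_tW_2$. The activation function has the form
\[
f(z,\theta)=\phi(z,w)\,u+f_0(z,\vartheta),\qquad \theta=(u,w,\vartheta)\in\R^q\times\R^k\times\R^{k_0},\quad \phi(z,w)\in\R^{d\times q}.
\]
The case $q=1$ is the partially $1$-homogeneous form of~\cite{DCLW}, and $q=d$ gives the usual two-layer block. The term $f_0$ is optional. We say that it is \emph{absent} if $k_0=0$ and $f_0=0$.

\begin{assum}[Regularity of $f$]\label{as:f}
There is a constant $C_1$ for which the following hold.
\begin{enumerate}
\item (Growth) $\phi$ is $\mathcal C^2$, $f_0$ is $\mathcal C^1$ with locally Lipschitz derivatives, and
\[
|f|\le C_1\jb z\jb\theta^2,\quad |\partial_zf|\le C_1\jb\theta^2,\quad |\partial_\theta f|\le C_1\jb z\jb\theta,\quad |\partial_z^2\phi|\le C_1\jb w^2 .
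\]
\item (Analyticity) Each $\phi(z,\cdot)$ extends to an entire function on $\mathbb C^k$, with $|\phi(z,w)|\le C_1\jb z e^{C_1|w|^2}$.
\item (Universality) For every $R$, the functions $\phi(\cdot,w)u$ span a dense subspace of $\mathcal C(\cB_R;\R^d)$.
\end{enumerate}
\end{assum}

\begin{assum}[Smoothed homogeneity]\label{as:hom}
There are $\beta,\kappa\in\R$ such that
\begin{equation}\label{eq:hom}
\Delta_w\phi+\beta\,w\cdot\nabla_w\phi+\kappa\,\phi=0 .
\end{equation}
\end{assum}

Without the Laplacian, \eqref{eq:hom} is Euler's identity for homogeneous functions. Nothing beyond regularity and growth is asked of $f_0$. There are two main families of examples.

\medskip\noindent\emph{Ridge units.} Let $q=d$, $k=d+1$, $\alpha\in\{0,1\}$ and
\begin{equation}\label{eq:ridge}
\phi(z,w)\,u=\jb z^\alpha\,\sigma\big(w\cdot\iota(z)\big)\,u,\qquad \iota(z)=(z,1)/\jb z .
\end{equation}
Since $|\iota(z)|=1$, equation~\eqref{eq:hom} reduces to $\sigma''(v)+\beta v\sigma'(v)+\kappa\sigma(v)=0$. By a \emph{ridge unit} we mean~\eqref{eq:ridge} with one of the following solutions, where $\tau>0$ and $\xi$ is a standard Gaussian variable:
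\[
\begin{array}{c|cccc}
\sigma(v)&\EE\,(v+\tau\xi)_+&\operatorname{erf}v&\sin v&e^{-v^2}\\ \hline
(\beta,\kappa)&(\tau^{-2},-\tau^{-2})&(2,0)&(0,1)&(2,2)
\end{array}
\]
The first choice, with $\alpha=1$, is the conventional ReLU block $u\,(w\cdot(z,1))_+$ mollified in $w$ at scale $\tau$. The growth bounds hold because $\sigma'$ and $\sigma''$ are bounded, and analyticity is clear. In each case the Taylor coefficients of $\sigma$ satisfy
\begin{equation}\label{eq:taylor}
|\sigma_j|\ge j^{-Cj}\quad\text{for all $j\ge2$ of one fixed parity.}
\end{equation}
Universality follows from this; see Lemma~\ref{lem:observe}.

\medskip\noindent\emph{Mollified homogeneous units.} Let $\phi_0(z,w)$ be universal and positively homogeneous of degree $j\in\{0,1\}$ in $w$. Suppose that it is $\mathcal C^2$ on $\R^d\times\mathbb S^{k-1}$, with bounded derivatives of order $0$, $1$ and $2$. Put $\phi(z,w)=\EE\,\phi_0(z,w+\tau\xi)$, with $\xi$ standard Gaussian in $\R^k$. This function is $j$-homogeneous in $(w,\tau)$ and satisfies $\partial_\tau\phi=\tau\Delta_w\phi$. Hence $\tau^2\Delta_w\phi+w\cdot\nabla_w\phi=j\phi$. Growth and analyticity follow from the convolution formula. Universality is inherited, because Gaussian convolution is injective on functions of polynomial growth. For $j=0$ and $q=1$, these units belong to the partially $1$-homogeneous class of~\cite{DCLW}.

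\begin{assum}[Data]\label{as:data}
The measure $\zeta$ is supported in $\cB_R$, and $y$ is Lipschitz on $\cB_R$. The readout $g$ is $\mathcal C^2$, with $\nabla g$ and $\nabla^2g$ bounded and $|\nabla g|\ge c_g>0$.
\end{assum}

\begin{assum}[Initialization]\label{as:ini}
We have $\rho_\ini\in\CP$, and the $(u,w)$-marginal of $\rho_\ini(\cdot,t)$ has a density that is bounded uniformly in $t$.
\end{assum}

Gaussian laws qualify, and so does the uniform law on any ball, however small. A finite network is always initialized with independent weights $\theta_{l,m}(0)\sim\rho_\ini(\cdot,l/L)$. For such a network we put
\[
n=ML,\qquad b_l=\frac1M\sum_m\jb{\theta_{l,m}}^2,\qquad \cL(\Theta)=\frac1L\sum_l b_l^2 .
\]
If $\zeta=\sum_i\zeta_i\delta_{x_i}$ has finite support, let
\[
a_\zeta=\min\Big\{\tfrac12,\ \min_{i\ne j}|x_i-x_j|\Big\}\,\min_i\sqrt{\zeta_i}>0 .
\]
Otherwise let $a_\zeta=0$.

Constants $C$ depend only on $f,g,y,R$ and $\rho_\ini$, and on any arguments shown. They never depend on $\zeta$, $L$ or $M$. Given a moment bound $B\ge1$, the symbol $\Lambda$ denotes a number of the form $e^{CB}$. Both $C$ and $\Lambda$ may change from line to line.

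\section{From the Finite Network to the Gradient Flow}\label{sec:flow}

Let $r(x)=g(Z(1;x))-y(x)$ be the residual. Let $J_t(x)$ be the Jacobian, at $Z(t;x)$, of the flow of~\eqref{eq:OIE} from depth $t$ to depth $1$. The adjoint state is
\[
p(t;x)=J_t(x)^\top p(1;x),\qquad p(1;x)=r(x)\nabla g(Z(1;x)).
\]
Define the $\R^d$-valued measure $\nu_t=Z(t;\cdot)_\#\big(p(t;\cdot)\zeta\big)$. For any compactly supported $\R^d$-valued measure $\nu$, put $h_\nu(w)=\int\phi(z,w)^\top\nu(\rd z)$. The first variation of $E$ is
\begin{equation}\label{eq:V}
V(\theta,t)=\EE_{x\sim\zeta}\big[p(t;x)\cdot f(Z(t;x),\theta)\big]=u\cdot h_{\nu_t}(w)+\int f_0(z,\vartheta)\cdot\nu_t(\rd z).
\end{equation}

A \emph{solution} of~\eqref{eq:GF} is a continuous curve $s\mapsto\rho(s)$ in $\CP$ such that, for each $t$, the measure $\rho(\cdot,t,s)$ is the image of $\rho_\ini(\cdot,t)$ under the characteristic flow $\dot\theta=-\nabla_\theta V(\theta,t)$. Here $V$ is computed from $\rho(s)$. Our results hold for every solution. Lemma~\ref{lem:wp} gives existence and uniqueness for compactly supported $\rho_\ini$; see~\cite{BPV} for a more general theory. It also gives the energy identity
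\begin{equation}\label{eq:energy}
-\frac{\rd E}{\rd s}=D(\rho):=\int_0^1\!\!\int|\nabla_\theta V|^2\rho(\rd\theta,t)\rd t\ \ge\ \int_0^1\!\!\int|h_{\nu_t}(w)|^2\rho(\rd\theta,t)\rd t .
\end{equation}

For the finite network, let $r(x)=g(z_L(x))-y(x)$, and let $p_l(x)$ be the gradient of $\frac12r(x)^2$ with respect to $z_l$. Put $\nu_l=(z_l)_\#(p_{l+1}\zeta)$, and define $V_l$ from $\nu_l$ as in~\eqref{eq:V}. Then~\eqref{eq:GD} reads $\dot\theta_{l,m}=-\nabla V_l(\theta_{l,m})$, and
\begin{equation}\label{eq:energyfinite}
-\frac{\rd\cE_\zeta}{\rd s}=D(\Theta):=\frac1n|\dot\Theta|^2\ge\frac1n\sum_{l,m}|h_{\nu_l}(w_{l,m})|^2 .
\end{equation}

Let $\zeta_N$ be the empirical measure of $N$ independent draws from $\zeta$, independent of the initial weights. Let $\Theta^N(s)$ solve~\eqref{eq:GD} with $\zeta_N$ in place of $\zeta$.

\begin{proposition}\label{prop:limit}
Let Assumptions~\ref{as:f} and~\ref{as:data} hold. Suppose that $\rho_\ini(\cdot,t)$ is supported in a fixed compact set and is $W_2$-Lipschitz in $t$. Then, for each $s$, the outputs of $\Theta^N(s)$ and $\rho(s)$ satisfy
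\[
\|z_L-Z(1;\cdot)\|_{L^2(\zeta)}\le \frac{C(s)}L+Y,\qquad\text{where}\quad \EE Y^2\le C(s)\Big(\frac1{ML}+\frac1N\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:limit}. We use this proposition only in Theorem~\ref{thm:gen}(a).

\section{Convergence to the Global Minimum}\label{sec:global}

We first prove the conservation law. We then apply it to the mean-field flow and to the finite network.

\subsection{An invariant measure of the gradient flow}

With $\beta$ and $\kappa$ as in~\eqref{eq:hom}, define
\[
\psi(u,w)=\tfrac12\big(\kappa|u|^2+\beta|w|^2\big),\qquad \pi=e^{\psi}\rd u\rd w .
\]

\begin{proposition}[Liouville theorem]\label{prop:liouville}
Under Assumptions~\ref{as:f}--\ref{as:ini}, the characteristic flow of the variables $(u,w)$ preserves $\pi$ at every depth. Consequently, for all $t$, all $s$ and all Borel sets $U$,
\begin{equation}\label{eq:spread}
\rho\big(\{(u,w)\in U\},t,s\big)\le\tfrac14+C\pi(U).
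\end{equation}
\end{proposition}

\begin{proof}
Fix a solution and a depth $t$. By~\eqref{eq:V}, the pair $(u,w)$ moves with velocity $-\nabla W$, where $W=u\cdot h_{\nu_t}(w)$ depends on $s$ but not on $\vartheta$. Since $W$ is linear in $u$, we have $\Delta_uW=0$ and $u\cdot\nabla_uW=W$. Integrating~\eqref{eq:hom} against $\nu_t$ therefore gives
\begin{equation}\label{eq:divfree}
\Delta W+\nabla\psi\cdot\nabla W=\Delta_wW+\beta\,w\cdot\nabla_wW+\kappa W=0 .
\end{equation}
Along a characteristic, the logarithm of the Jacobian determinant has derivative $-\Delta W$, and $\psi$ has derivative $-\nabla\psi\cdot\nabla W$. Their sum is constant by~\eqref{eq:divfree}, so $\pi$ is invariant.

Choose a ball $G$ in the $(u,w)$-space that carries at least $3/4$ of the initial mass at every depth. On $G$ the initial law is at most $C\pi$. The preimage of $U$ under the flow has $\pi$-measure $\pi(U)$, and~\eqref{eq:spread} follows.
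\end{proof}

\begin{remark}
Suppose that $f_0$ is absent and that the initial entropy is finite. For the smoothed ReLU, Proposition~\ref{prop:liouville} shows that each layer conserves
\[
\int(|u|^2-|w|^2)\rd\rho+2\tau^2\int\rho\log\rho .
\]
At $\tau=0$ this is the balancedness law of~\cite{DHL}. For $\tau>0$ it says that the weights can concentrate only if their second moment grows.
\end{remark}

\subsection{The mean-field flow under smoothed homogeneity}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:ini} hold, and let $\rho(s)$ solve~\eqref{eq:GF}.
\begin{enumerate}
\item[(i)] If $\liminf_{s\to\infty}\cL(\rho(s))<\infty$, then $E(\rho(s))\to0$.
\item[(ii)] If in addition $\zeta$ has finite support, then $E(\rho(s))$ decays exponentially, and $\rho(s)$ converges in $\CP$ to a limit with zero loss.
\item[(iii)] If $\phi$ is a ridge unit, then, with no hypothesis on the trajectory,
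\[
E(\rho(s))\le e^{C\bar\cL(s)}\Big(\frac{\log\log s}{\log s}\Big)^2\quad\text{for } s\ge16,\qquad \bar\cL(s)=\frac1s\int_0^s\cL(\rho(s'))\rd s' .
\]
\end{enumerate}
\end{theorem}

The proof comes after a remark and a proposition.

\begin{remark}
For the mollified units with $j=0$ and $q=1$, and initial laws with bounded density, part (i) contains the partially $1$-homogeneous theorem of~\cite{DCLW}. It needs no limit, no compactness of the trajectory, no separation and no escape-regularity. By (iii), for ridge units the loss tends to zero even if $\bar\cL(s)$ grows like a small multiple of $\log\log s$.

The theorem does not contain all of~\cite{DCLW}. It excludes singular initial laws, and it does not cover a general homogeneous, tanh or GELU block on its own. Any block that meets the conditions on $f_0$ is covered once an arbitrarily small nonzero multiple of a ridge unit is added to it.
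\end{remark}

\begin{proposition}\label{prop:PL}
Let Assumptions~\ref{as:f}--\ref{as:ini} hold. For $B\ge1$ and $a\in(0,\frac12]$ there is $\lambda=\lambda(B,a)>0$, independent of $\zeta$ and $s$, such that every solution satisfies
\[
\cL(\rho(s))\le B\ \text{ and }\ \max\big\{\sqrt{E(\rho(s))},\,a_\zeta\big\}\ge a\quad\Longrightarrow\quad D(\rho(s))\ge\lambda E(\rho(s)).
\]
For ridge units one can take $\lambda=\exp\big(-e^{C_2B}a^{-1}\log(1/a)\big)$ with a constant $C_2$.
\end{proposition}

The proof is in Appendix~\ref{app:global}. The idea is as follows. If the loss is not small, then in the last layers $h_{\nu_t}$ is an analytic function that is not small. It can be close to zero only on a set of small volume. By~\eqref{eq:spread} the neurons cannot all gather in that set, however long training lasts, and so the right side of~\eqref{eq:energy} is bounded below.

We also use an estimate from Lemma~\ref{lem:reg}. If $\cL\le B$ on $[s_1,s_2]$, then on that interval
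\begin{equation}\label{eq:growth}
|\dot\theta|\le\Lambda\sqrt E\,\jb\theta,\qquad\text{and hence}\qquad \cL(\rho(s_2))\le\cL(\rho(s_1))\exp\Big(\Lambda\int_{s_1}^{s_2}\sqrt E\rd s\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $E(s)$ and $\cL(s)$ for the values along the solution. Let $T_B(s)$ be the measure of $\{s'\le s:\cL(s')\le B\}$. Since $E$ is nonincreasing, Proposition~\ref{prop:PL} gives
\begin{equation}\label{eq:decay}
E(s)\le\max\big\{a^2,\ E(0)\,e^{-\lambda(B,a)T_B(s)}\big\}.
\end{equation}

(i) Choose $B$ and $s_j\to\infty$ with $\cL(s_j)\le B/2$. By~\eqref{eq:growth} and $E\le E(0)$, we have $\cL\le B$ on $[s_j,s_j+\ell]$ for some $\ell>0$ independent of $j$. Thus $T_B(s)\to\infty$, and $\lim E(s)\le a^2$ for every $a$.

(ii) Take $\lambda=\lambda(B,a_\zeta)$. As long as $\cL\le B$ after time $s_j$, we have $E(s)\le E(s_j)e^{-\lambda(s-s_j)}$, and so $\int_{s_j}^s\sqrt E\le2\sqrt{E(s_j)}/\lambda$. By (i) this bound tends to zero as $j\to\infty$. For large $j$, \eqref{eq:growth} then keeps $\cL$ below $3B/4$, so the exponential decay continues forever. The first inequality in~\eqref{eq:growth} now gives $|\dot\theta(s)|\le2\Lambda\sqrt{E(s)}\,\jb{\theta(s_j)}$ for large $j$. Since $\sqrt E$ is integrable and the second moments at time $s_j$ are bounded in $t$, the curve $\rho(s)$ is Cauchy in $\CP$. Its limit has zero loss by continuity of $E$.

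(iii) Take $B=2\bar\cL(s)$, so that $T_B(s)\ge s/2$ by Markov's inequality. Put $a=2e^{C_2B}\log\log s/\log s$. If $a>\frac12$, then $E(s)\le E(0)\le Ca^2$. Otherwise $\log(1/a)\le\log\log s$, so $\lambda(B,a)\ge s^{-1/2}$. Then~\eqref{eq:decay} gives $E(s)\le\max\{a^2,Ce^{-\sqrt s/2}\}\le Ca^2$.
\end{proof}

\subsection{The moment condition cannot be removed}

The next example is a nonlinear version of an obstruction known for linear ResNets~\cite{BHL}.

\begin{proposition}\label{prop:example}
Let $d\ge2$, let $\phi$ be a ridge unit, and let $f_0$ be absent. Take $g(z)=z\cdot e_1$, $y(x)=-x\cdot e_1$ and $\zeta=\frac12(\delta_{e_1}+\delta_{-e_1})$. Let $\rho_\ini$ be uniform on a ball centered at the origin. Then $\inf E=0$, but $E(\rho(s))>\frac12$ for all $s$, and $\cL(\rho(s))\to\infty$.
\end{proposition}

\begin{proof}
Let $T=\operatorname{diag}(1,-1,\dots,-1)$ act on $z$, on $u$, and on the first $d$ coordinates of $w$. Then $f(Tz,T\theta)=Tf(z,\theta)$, and $T$ preserves $g$, the data and $\rho_\ini$. By uniqueness, $\rho(s)$ is invariant under $T$. The flow~\eqref{eq:OIE} therefore preserves the first axis and the order of points on it. With $F_\pm=g(Z(1;\pm e_1))$ we get $F_+>F_-$, so
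\[
E=\tfrac14\big[(F_++1)^2+(F_--1)^2\big]\ge\tfrac18(F_+-F_-+2)^2>\tfrac12 .
\]
Theorem~\ref{thm:main}(i) then forces $\cL\to\infty$.

Now take the linear vector field that generates a half turn of the $(e_1,e_2)$-plane in unit time. By universality and linearity in $u$, it is a uniform limit on $\cB_2$ of fields $\int f(\cdot,\theta)\rho(\rd\theta)$. By Gr\"onwall's inequality, the corresponding losses tend to zero.
\end{proof}

\subsection{Convergence of the finite ResNet}

The flow~\eqref{eq:GD} does not preserve $\pi^{\otimes n}$ exactly. However, the logarithmic rate at which it distorts this measure is $O(\sqrt n)$, while the configurations with a small gradient have volume exponentially small in $n$. This gives a theorem that makes no reference to the mean-field flow.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{as:f}--\ref{as:ini} hold, with $f_0$ absent. For $B\ge1$ and $a\in(0,\frac12]$ there is $S=S(B,a)$, independent of $\zeta$, $L$ and $M$, with the following property. Suppose that
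\[
L\ge CB,\qquad ML\ge S^3 .
\]
Then, outside an event of probability at most $2e^{-ML}$, if $\cL(\Theta(s))\le B$ on $[0,S]$, we have
\[
\cE_\zeta(\Theta(s))\le a^2\qquad\text{for all }s\ge S .
\]
If moreover $a\le a_\zeta$, then $\Theta(s)$ converges and $\cE_\zeta(\Theta(s))\le e^{-(s-S)/\sqrt S}$ for $s\ge S$. For ridge units, $\log S\le C(B)\,a^{-1}\log(1/a)$.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The hypothesis concerns a finite stretch of the actual run and can be checked on it. The time $S$ is very large, and we do not claim that it, or the rate in Theorem~\ref{thm:main}(iii), is optimal.

\section{Generalization Property}\label{sec:gen}

We return to the network $\Theta^N$ trained on $N$ samples. Part (a) below has the conclusion of the final theorem of~\cite{DCLW}, under the hypothesis of Theorem~\ref{thm:main}(i). Part (b) is uniform in time and assumes nothing about the mean-field flow.

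\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{as:f}--\ref{as:ini} hold, and let $\epsilon,\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\rho_\ini$ be as in Proposition~\ref{prop:limit}, and suppose that $\liminf_{s\to\infty}\cL(\rho(s))<\infty$. Then, for every sufficiently large $s$, the conditions
\[
L\ge\frac{C(s)}{\sqrt\epsilon},\qquad ML\ge\frac{C(s)}{\epsilon\eta},\qquad N\ge\frac{C(s)}{\epsilon\eta}
\]
imply $\PP\big(\cE_\zeta(\Theta^N(s))\le\epsilon\big)\ge1-\eta$.
\item[(b)] Let $f_0$ be absent, let $B\ge1$, and put $S=S(B,\sqrt{\epsilon/8})$. Suppose that
\[
L\ge CB,\qquad ML\ge S^3,\qquad N\ge C(B)\,\epsilon^{-1-d/2}\eta^{-1}.
\]
With probability at least $1-\eta-2e^{-ML}$, we have $\cE_\zeta(\Theta^N(s))\le\epsilon$ for every $s\ge S$ such that $\cL(\Theta^N)\le B$ on $[0,s]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:main}, $E(\rho(s))\le\epsilon/4$ for large $s$. Since $g$ is Lipschitz,
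\[
\cE_\zeta(\Theta^N(s))\le2E(\rho(s))+C\|z_L-Z(1;\cdot)\|_{L^2(\zeta)}^2 .
\]
Proposition~\ref{prop:limit} and Markov's inequality give the claim.

(b) By Lemma~\ref{lem:reg}, there is one value of $\Lambda$ such that the residual $r$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\cB_R$ whenever $\cL(\Theta)\le B$. Partition $\cB_R$ into $J\le C(B)\epsilon^{-d/2}$ cells of diameter at most $\sqrt\epsilon/(4\Lambda)$. Call a cell $U$ \emph{thin} if $\zeta_N(U)<\zeta(U)/2$. By Chebyshev's inequality this has probability at most $4/(N\zeta(U))$. The total $\zeta$-mass of the thin cells thus has mean at most $4J/N$. With probability at least $1-\eta$, it is at most $\epsilon/(2\Lambda^2)$.

For $x,x'$ in the same cell, $r(x)^2\le2r(x')^2+\epsilon/8$. On each cell that is not thin, average $x'$ with respect to $\zeta_N$ and integrate $x$ with respect to $\zeta$. Adding the thin cells gives
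\[
\cE_\zeta(\Theta)\le4\,\cE_{\zeta_N}(\Theta)+\frac\epsilon{16}+\frac\epsilon4\qquad\text{for all $\Theta$ with }\cL(\Theta)\le B .
\]
It remains to apply Theorem~\ref{thm:finite} to $\zeta_N$, conditionally on the sample.
\end{proof}

\appendix

\section{Outline of the Appendix}

Appendix~\ref{app:reg} collects the a priori estimates. Appendix~\ref{app:limit} proves Proposition~\ref{prop:limit}. Appendix~\ref{app:global} proves two facts about the functions $h_\nu$ and deduces Proposition~\ref{prop:PL}. Appendix~\ref{app:finite} proves Theorem~\ref{thm:finite}. Assumptions~\ref{as:f} and~\ref{as:data} hold throughout, and $|U|$ denotes the Lebesgue measure of a set $U$.

\section{Well-Posedness and Regularity Estimates}\label{app:reg}

The vector field $v(t,z)=\int f(z,\theta)\rho(\rd\theta,t)$ satisfies $|v|\le C_1b(t)\jb z$ and $|\partial_zv|\le C_1b(t)$. Put $\bar b=\int_0^1b\rd t\ge1$. For $x\in\cB_R$, Gr\"onwall's inequality and $\EE|r|\le\sqrt{2E}$ give
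\begin{equation}\label{eq:apriori}
|Z|+|J_t|\le e^{C\bar b},\qquad |p(t;x)|\le e^{C\bar b}|r(x)|,\qquad |\nabla_\theta V|\le e^{C\bar b}\sqrt E\,\jb\theta .
\end{equation}
The same bounds hold for the finite network, with $\bar b=\frac1L\sum_lb_l$.

\begin{lemma}\label{lem:wp}
Every solution of~\eqref{eq:GF} satisfies~\eqref{eq:energy}, and~\eqref{eq:GD} has a unique global solution. If $\rho_\ini(\cdot,t)$ is supported in a fixed compact set $G$, then~\eqref{eq:GF} has exactly one solution. In that case all weights, in both models, are bounded by $C(s)$ up to time $s$.
\end{lemma}

\begin{proof}
By~\eqref{eq:apriori} and dominated convergence, $\partial_sv=-\int\partial_\theta f\,\nabla_\theta V\,\rho(\rd\theta,t)$. The formula for the dependence of an ODE on a parameter gives
\[
\frac{\rd E}{\rd s}=\int_0^1\EE_{x\sim\zeta}\big[p\cdot\partial_sv(t,Z)\big]\rd t=-D .
\]
In both models, the mean square displacement of the weights up to time $s$ is therefore at most $s$ times the initial loss. So $\bar b$ is bounded on bounded time intervals. By~\eqref{eq:apriori}, so is the ratio $\jb{\theta(s)}/\jb{\theta(0)}$.

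The right side of~\eqref{eq:GD} is locally Lipschitz. For compact $G$, the equation for the characteristics is an ODE in the Banach space of continuous maps from $G\times[0,1]$ to the parameter space, and its right side is Lipschitz on bounded sets. Picard's theorem and the preceding bounds complete the proof.
\end{proof}

For an $\R^d$-valued measure $\nu$, let $\|\nu\|_1$ be its total variation, and let
\[
\|\nu\|_*=\sup\Big\{\int\chi\cdot\rd\nu:\ |\chi|\le1,\ \operatorname{Lip}\chi\le1\Big\}.
\]
A test field $\chi$ need only be given on the support of $\nu$: extend it by Kirszbraun's theorem and project onto the unit ball. Fix $c_0\in(0,1)$ with $e^{C_1\sqrt{c_0}}\le\frac32$.

\begin{lemma}\label{lem:reg}
Let $\cL(\rho)\le B$.
\begin{enumerate}
\item[(a)] The map $Z(t;\cdot)$ and its inverse are $\Lambda$-Lipschitz. On $\cB_R$, the functions $Z(t;\cdot)$, $r$ and $p(1;\cdot)$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. The estimates~\eqref{eq:growth} hold.
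\item[(b)] For $t\ge1-c_0/B$,
\[
\|\nu_t\|_1\le C\sqrt E,\qquad \|\nu_t\|_*\ge\Lambda^{-1}\sqrt E\,\max\{\sqrt E,a_\zeta\}.
\]
\end{enumerate}
The same statements hold for a finite network with $\cL(\Theta)\le B$ and $L\ge4C_1^2B$, with $t=l/L$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $\int_t^1b\le\sqrt{B(1-t)}$. Part (a) follows from this, \eqref{eq:apriori}, and Gr\"onwall's inequality in both directions of $t$.

For (b), we have $|J_t-I|\le\exp(C_1\int_t^1b)-1\le\frac12$. Hence $|p(t;x)|\le C|r(x)|$, which bounds $\|\nu_t\|_1$. Also $p(t;x)\cdot p(1;x)\ge\frac12|p(1;x)|^2$. Define $\chi$ by $\chi(Z(t;x))=p(1;x)$ for $x\in\operatorname{supp}\zeta$. Then
\[
\int\chi\cdot\rd\nu_t\ge\tfrac12\,\EE|p(1;x)|^2\ge c_g^2E .
\]
By (a), the supremum and the Lipschitz constant of $\chi$ are at most $\Lambda$. If $\zeta$ has finite support, they are also at most $\Lambda\sqrt E/a_\zeta$, because $|r(x_i)|\le\sqrt{2E/\zeta_i}$. These two bounds give the lower bound on $\|\nu_t\|_*$.

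In the finite network, layer $l$ is the identity plus a map with Lipschitz constant at most $C_1b_l/L\le C_1\sqrt{B/L}\le\frac12$. It is therefore invertible, and both it and its inverse have Lipschitz constant at most $e^{2C_1b_l/L}$. The argument above applies with sums in place of integrals.
\end{proof}

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Fix a time horizon, and let constants depend on it. Call a random quantity \emph{small} if it is bounded by $C/L+Y$ with $\EE Y^2\le C(1/n+1/N)$.

By Lemma~\ref{lem:wp}, all weights stay in a fixed ball. For weights in this ball, the discrete Gr\"onwall inequality shows that $z_l(x)$ and $p_l(x)$ are $Cn^{-1/2}$-Lipschitz functions of $\Theta$. Hence $n\nabla\cE_{\zeta_N}$ is $C$-Lipschitz, uniformly in the sample. The functions $Z$ and $p$ are Lipschitz in $t$. So the characteristic flow is Lipschitz in $(\theta,t)$, and $\rho(\cdot,t,s)$ is $W_2$-Lipschitz in $t$.

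Let $\bar\theta_{l,m}(s)$ be the mean-field characteristic at depth $l/L$ that starts from $\theta_{l,m}(0)$. These variables are independent of each other and of the sample, and have laws $\rho(\cdot,l/L,s)$. Let $\bar z_l$ and $\bar p_l$ be the forward and backward passes of the network $\bar\Theta(s)$.

Insert $Z(l/L;x)$ and $p(l/L;x)$ into the recursions for $\bar z_l$ and $\bar p_l$. The defect, summed over any range of layers, has two parts. One is a deterministic quadrature error of size $C/L$. The other is a sum of at most $n$ independent centered terms of size $C/n$. By the discrete Gr\"onwall inequality, $\bar z_l(x)-Z(l/L;x)$ and $\bar p_l(x)-p(l/L;x)$ are small, with constants independent of $l$, $x$ and $s$.

Conditionally on $\bar\Theta$, replacing $\zeta$ by $\zeta_N$ changes the velocity of each neuron by a centered term of variance at most $C/N$. Therefore
\[
n^{-1/2}\Big|\frac{\rd\bar\Theta}{\rd s}+n\nabla\cE_{\zeta_N}(\bar\Theta)\Big|
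\]
is small at each time. Since $\Theta^N(0)=\bar\Theta(0)$, Gr\"onwall's inequality shows that $n^{-1/2}|\Theta^N-\bar\Theta|$ is small. The Lipschitz bound on $z_L$ and the estimate for $\bar z_L$ finish the proof. \qed

\section{Proof of the Global Convergence Results}\label{app:global}

Let $P_K=\{w\in\mathbb C^k:\max_i|w_i|\le K\}$. For $K,A\ge1$, let $\cF(K,A)$ be the set of entire maps $h:\mathbb C^k\to\mathbb C^q$ such that
\[
\max_{P_{4K}}|h|\le1,\qquad \max_{P_1}|h|\ge e^{-A}.
\]

\subsection{A lower bound for the first variation}

\begin{lemma}\label{lem:observe}
For $\varrho\ge1$ and $\mu\in(0,\frac12]$ there is $c(\varrho,\mu)>0$ such that $\max_{P_1}|h_\nu|\ge c(\varrho,\mu)$ for every measure $\nu$ on $\cB_\varrho$ with $\|\nu\|_1\le1$ and $\|\nu\|_*\ge\mu$. For ridge units one can take $c(\varrho,\mu)=j^{-Cj}$ with $j\le C\varrho^3/\mu$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $\|\cdot\|_*$ is weak-$*$ continuous on bounded sets of measures on $\cB_\varrho$. The admissible measures therefore form a weak-$*$ compact set. On this set, the maximum of $|h_\nu|$ over $[-1,1]^k$ is lower semicontinuous in $\nu$. It is also positive, since otherwise $h_\nu\equiv0$ by analyticity and $\nu=0$ by universality. This proves the first claim.

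For a ridge unit, $h_\nu(w)=\int\sigma(w\cdot\omega)\,\tilde\nu(\rd\omega)$, where $\tilde\nu=\iota_\#(\jb z^\alpha\nu)$. This measure satisfies $\|\tilde\nu\|_1\le2\varrho$ and is supported in the cap
\[
\Gamma=\{\omega\in\mathbb S^d:\omega_{d+1}\ge1/(2\varrho)\}.
\]
Let $\chi$ attain $\|\nu\|_*$, and put $\tilde\chi(\omega)=\omega_{d+1}^\alpha\,\chi(\iota^{-1}(\omega))$ on $\Gamma$. Then $\int\tilde\chi\cdot\rd\tilde\nu\ge\mu$. Extend $\tilde\chi$ to $-\Gamma$ with the parity in~\eqref{eq:taylor}, and then to the cube $[-1,1]^{d+1}$. Since $\operatorname{dist}(\Gamma,-\Gamma)\ge1/\varrho$, this can be done with $|\tilde\chi|\le1$ and $\operatorname{Lip}\tilde\chi\le C\varrho^2$.

Let $j\ge2$ have the same parity. By Jackson's theorem, some polynomial of degree at most $j$ is within $C\varrho^2/j$ of $\tilde\chi$ on the cube. Choose $j\le C\varrho^3/\mu$ so that this error is at most $\mu/(4\varrho)$. The polynomial is bounded by $2$ on the cube. Expanding it in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C^j$.

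Keep the monomials whose degree has the parity of $j$, and multiply each by a power of $|\omega|^2$ to bring its degree to $j$. The result is a homogeneous polynomial $H(\omega)=\sum_{|\gamma|=j}H_\gamma\omega^\gamma$ with $\sum|H_\gamma|\le C^j$, which is within $\mu/(4\varrho)$ of $\tilde\chi$ on $\Gamma$. Thus $\int H\cdot\rd\tilde\nu\ge\mu/2$, and
\[
\Big|\int\omega^\gamma\,\tilde\nu(\rd\omega)\Big|\ge\mu\,C^{-j}\qquad\text{for some $\gamma$ with }|\gamma|=j .
\]
The coefficient of $w^\gamma$ in $h_\nu$ is $\sigma_j\binom j\gamma\int\omega^\gamma\rd\tilde\nu$. Cauchy's estimate and~\eqref{eq:taylor} give $\max_{P_1}|h_\nu|\ge j^{-Cj}$.

This argument did not use universality. It shows that $h_\nu\not\equiv0$ whenever $\nu\ne0$, so ridge units are universal by the Hahn--Banach theorem.
\end{proof}

\begin{lemma}\label{lem:class}
Let $B\ge1$, $a\in(0,\frac12]$ and $1\le K\le C\sqrt B$. There are $\Lambda_0=e^{CB}$ and $A=A(B,a)\ge1$ with the following property. If $\cL(\rho)\le B$, $E>0$ and $\max\{\sqrt E,a_\zeta\}\ge a$, then
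\[
\bar h_t:=\frac{h_{\nu_t}}{\Lambda_0\sqrt E}\in\cF(K,A)\qquad\text{for all }t\ge1-c_0/B .
\]
The same holds for finite networks with $L\ge4C_1^2B$. For ridge units one can take $A=\Lambda a^{-1}\log(1/a)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg}, the measure $\nu=\nu_t/(C\sqrt E)$ is supported in $\cB_\Lambda$, with $\|\nu\|_1\le1$ and $\|\nu\|_*\ge a/\Lambda$. The analyticity assumption gives $|h_\nu|\le\Lambda$ on $P_{4K}$. Lemma~\ref{lem:observe}, with $\varrho=\Lambda$ and $\mu=a/\Lambda$, gives the lower bound.
\end{proof}

\subsection{Small values of analytic functions}

\begin{lemma}\label{lem:small}
For $h\in\cF(K,A)$ and $\delta\in(0,1)$,
\[
\big|\{w\in[-K,K]^k:|h(w)|\le\delta\}\big|\le\frac{CK^kA}{\log(1/\delta)} .
\]
\end{lemma}

\begin{proof}
After pairing $h$ with a suitable unit vector and rescaling, we may assume that $h$ is scalar and $K=1$. By the maximum principle there is a point $w^0$ with all $|w_i^0|=3$ and $|h(w^0)|\ge e^{-A}$.

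Let $\Omega\subset\mathbb C$ be the disc of radius $4$ with the segment $[-2,2]$ removed. Its harmonic measure, seen from any point of the circle of radius $3$, dominates $c$ times Lebesgue measure on $[-1,1]$, for an absolute constant $c>0$. Indeed, such a bound holds from the point $\mathrm i$ by comparison with the upper half-disc of radius $2$, and Harnack's inequality transfers it to the circle.

The function $\log|h|$ is nonpositive on $P_4$ and subharmonic in each variable. Applying the harmonic measure bound to one variable at a time gives
\[
-A\le\log|h(w^0)|\le c^k\int_{[-1,1]^k}\log|h(w)|\rd w .
\]
Markov's inequality for $-\log|h|$ proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:PL}}

We may assume that $E>0$. The mean of $b$ over $[1-c_0/B,1]$ is at most $B/\sqrt{c_0}$. So this interval has a subset $I$ of measure at least $c_0/(2B)$ on which $b\le2B/\sqrt{c_0}$. Put $K^2=8B/\sqrt{c_0}$. For $t\in I$, the set $\{|\theta|>K\}$ has mass at most $\frac14$.

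Take $\bar h_t$ and $A$ from Lemma~\ref{lem:class}, and let
\[
U_t=\{(u,w):|(u,w)|\le K,\ |\bar h_t(w)|\le\delta\}.
\]
On $U_t$ we have $e^\psi\le\Lambda$. Lemma~\ref{lem:small} therefore gives $\pi(U_t)\le\Lambda A/\log(1/\delta)$. Choose $\log(1/\delta)=\Lambda A$, with $\Lambda$ so large that the right side of~\eqref{eq:spread} is at most $\frac12$ for $U=U_t$. Then, for each $t\in I$, a mass of at least $\frac14$ lies where $|\bar h_t(w)|>\delta$. By~\eqref{eq:energy},
\[
D\ge\frac{c_0}{8B}\,\delta^2E .
\]
This proves the inequality with $\lambda=e^{-\Lambda A}$. The value of $A$ in Lemma~\ref{lem:class} gives the formula for ridge units. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

We write $\cE=\cE_\zeta$ and work in the region $\cK=\{\Theta:\cL(\Theta)\le2B\}$. In this region $\sum\jb{\theta_{l,m}}^2\le n\sqrt{2B}$. Constants $C_B$ may depend on $B$, but not on $a$.

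Call the last $L'=\lfloor c_0L/(2B)\rfloor$ layers the \emph{window}. For $L\ge CB$ it contains $n'=ML'\ge n/C_B$ neurons. For $\Theta\in\cK$, the mean of $\jb\theta^2$ over the window is at most $\sqrt{2BL/L'}\le CB$. Choose $K=C\sqrt B$ so that at most $n'/4$ of these neurons have $|w|>K-1$. Put $Q=[-K,K]^k$, and take $A=A(2B,a)$ from Lemma~\ref{lem:class}. Set
\[
\log(1/\delta)=C_*\big(A+\log(1/a)\big),\qquad \lambda=\delta^3,\qquad S=\lambda^{-2},
\]
where $C_*$ will be chosen large in terms of $B$. For ridge units this gives the stated bound on $S$. Finally, define the set of nearly flat configurations and its neighborhood:
\begin{align*}
\cN&=\big\{\Theta\in\cK:\ \max\{\sqrt{\cE},a_\zeta\}\ge a,\ \ D(\Theta)<\lambda\cE(\Theta)\big\},\\
\cN^+&=\big\{\Theta\in\cK:\ \operatorname{dist}(\Theta,\cN)<\sqrt{n\lambda}\big\}.
\end{align*}

\medskip\noindent\emph{Step 1: Bound the density of the trained weights.}

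Let $U_{l+1}(z;x)$ be the loss $\frac12r(x)^2$, viewed as a function of the state $z=z_{l+1}$. Neither this function nor $z_l$ depends on $\theta_{l,m}$. The chain rule gives
\begin{equation}\label{eq:lap}
n\,\Delta_{\theta_{l,m}}\cE=(\Delta V_l)(\theta_{l,m})+\frac1n\,\EE_{x\sim\zeta}\operatorname{tr}\big(\partial_\theta f^\top\,\nabla^2U_{l+1}\,\partial_\theta f\big),
\end{equation}
where $\partial_\theta f$ is evaluated at $(z_l,\theta_{l,m})$ and $\nabla^2U_{l+1}$ at $z_{l+1}$. On $\cK$, all Jacobians between layers are bounded by $C_B$, and $|\partial_z^2f|\le C\jb\theta^3$. Hence
\[
|\nabla^2U_{l+1}|\le C_B\Big(1+\frac1n\sum_{l',m'}\jb{\theta_{l',m'}}^3\Big)\le C_B\sqrt n .
\]
Also $\frac1n\sum_{l,m}|\partial_\theta f|^2\le C_B$. The last terms in~\eqref{eq:lap} therefore sum to at most $C_B\sqrt n$.

Put $\Psi(\Theta)=\sum\psi(\theta_{l,m})$. Identity~\eqref{eq:divfree} holds for $W=V_l$, so $\frac{\rd}{\rd s}\Psi=\sum(\Delta V_l)(\theta_{l,m})$ along~\eqref{eq:GD}. The loss is $\mathcal C^2$, so the flow of~\eqref{eq:GD} is injective and $\mathcal C^1$. If a trajectory stays in $\cK$ up to a time $s\le S$, then
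\[
\log\det\frac{\partial\Theta(s)}{\partial\Theta(0)}=-n\int_0^s\Delta\cE\ \ge\ \Psi(\Theta(0))-\Psi(\Theta(s))-C_BS\sqrt n\ \ge\ -C_Bn .
\]
Here we used $|\Psi|\le C_Bn$ on $\cK$ and $S\le\sqrt n$. The initial density is at most $C^n$. By a change of variables,
\begin{equation}\label{eq:density}
\PP\big(\Theta\in\cK\text{ on }[0,s],\ \Theta(s)\in\cN^+\big)\le e^{C_Bn}\,|\cN^+|\qquad(s\le S).
\end{equation}

\medskip\noindent\emph{Step 2: Bound the volume of $\cN^+$.}

Let $\Theta'\in\cN^+$, and choose $\Theta\in\cN$ with $|\Theta'-\Theta|^2<n\lambda$. For $l$ in the window, let $\bar h_l\in\cF(K,A)$ be the functions that Lemma~\ref{lem:class} attaches to $\Theta$. By~\eqref{eq:energyfinite}, the sum of $|\bar h_l(w_{l,m})|^2$ over the window is less than $n\lambda$. For large $C_*$ we have $n\lambda/\delta^2=n\delta\le n'/4$. So each of the conditions
\[
|w_{l,m}|\le K-1,\qquad |\bar h_l(w_{l,m})|\le\delta,\qquad |w'_{l,m}-w_{l,m}|\le\delta
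\]
fails for at most $n'/4$ neurons in the window. By Cauchy's estimate, $\bar h_l$ is $C$-Lipschitz on $Q$. Thus at least $n'/4$ neurons satisfy
\begin{equation}\label{eq:count}
w'_{l,m}\in Q,\qquad |\bar h_l(w'_{l,m})|\le C\delta .
\end{equation}

The functions $\bar h_l$ depend on $\Theta$, so we replace them by members of a fixed finite list. For $h\in\cF(K,A)$, the Taylor coefficients of $h(K\,\cdot)$ of degree $j$ are at most $4^{-j}$. Truncate at degree $C\log(1/\delta)$ and round the coefficients. This shows that $\cF(K,A)$ contains a $\delta$-net for the norm of $L^\infty(Q)$ with at most $\exp(C\log^{k+1}(1/\delta))$ elements.

Next, $|z_{l+1}-z_l|\le C_Bb_l/L$ and $|p_{l+1}-p_l|\le C_B|r|\,b_l/L$. The functions $\phi$ and $\partial_z\phi$ are bounded on $\cB_\Lambda\times Q$. Summing over the window gives
\[
\sum_l\|\bar h_{l+1}-\bar h_l\|_{L^\infty(Q)}\le C_B .
\]
The window therefore splits into at most $C_B/\delta$ runs of consecutive layers, on each of which $\bar h_l$ stays within $2\delta$ of one element of the net. Property~\eqref{eq:count} persists, with a larger $C$, when $\bar h_l$ is replaced by that element.

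The number of ways to choose the runs, the elements of the net and the set of neurons in~\eqref{eq:count} is at most
\[
2^L\exp\big(C_B\,\delta^{-1}\log^{k+1}(1/\delta)\big)\,2^n\le e^{C_Bn},
\]
because $n\ge\delta^{-18}$. Fix one choice. Under the standard Gaussian measure on the space of all weights, the $w'_{l,m}$ are independent and have densities at most $1$. By Lemma~\ref{lem:small}, each chosen neuron satisfies its condition with probability at most $C_BA/\log(1/(C\delta))\le C_B/C_*$. On $\cK$ the Gaussian density is at least $e^{-C_Bn}$. For large $C_*$ we conclude that
\[
|\cN^+|\le e^{C_Bn}\,(C_B/C_*)^{n'/4}.
\]
Since $n'\ge n/C_B$, we can choose $C_*$ so that the right side of~\eqref{eq:density} is at most $e^{-n}$.

\medskip\noindent\emph{Step 3: Deduce the decay of the loss.}

Integrate~\eqref{eq:density} over $s\in[0,S]$ and apply Markov's inequality. Outside an event of probability at most $2e^{-n}$, a trajectory with $\cL\le B$ on $[0,S]$ spends at least half of that interval outside $\cN^+$. Fix such a trajectory.

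If $\cE(\Theta(S))>a^2$, then $D\ge\lambda\cE$ at all those times. Hence $\cE(\Theta(S))\le C_Be^{-1/(2\lambda)}$. For large $C_*$ this is less than $a^2$, a contradiction. The first claim follows, since the loss is nonincreasing.

Now suppose that $a\le a_\zeta$. Then $D\ge\lambda\cE$ on all of $\cK\setminus\cN$. Choose $s_1\le S$ such that $\Theta(s_1)\notin\cN^+$ and the trajectory has already spent time at least $S/4$ outside $\cN^+$. For large $C_*$,
\[
\cE(\Theta(s_1))\le C_Be^{-1/(4\lambda)}\le\lambda^4 .
\]
The inequality $D\ge\lambda\cE$ holds after $s_1$ for as long as the trajectory stays in $\cK$ and at distance less than $\sqrt{n\lambda}$ from $\Theta(s_1)$. During this time $\sqrt D\le-\frac2{\sqrt\lambda}\frac{\rd}{\rd s}\sqrt{\cE}$ wherever $\cE>0$, and so
\[
\int_{s_1}^s\sqrt{\cE}\le2\lambda,\qquad \frac1{\sqrt n}\int_{s_1}^s|\dot\Theta|=\int_{s_1}^s\sqrt D\le2\lambda^{3/2}<\sqrt\lambda .
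\]
By~\eqref{eq:growth}, also $\cL\le Be^{C_B\lambda}<2B$. Neither constraint is ever reached. The trajectory therefore has finite length and converges, and $\cE(\Theta(s))\le e^{-\lambda(s-s_1)}$ for all $s\ge s_1$. Since $\lambda=S^{-1/2}$ and $s_1\le S$, this proves the theorem. \qed

\end{document}
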